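\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\PLS}{Par\-ti\-tio\-ned\-LS\xspace}
\newcommand{\subsetsum}{\textsc{subset sum}\xspace}
\newcommand{\exactcover}{\textsc{exact cover}\xspace}

\title{A Short Proof that Partitioned Least Squares is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioned least squares is a linear regression model in which the features are divided into groups and the weights in each group must agree in sign. Esposito, Cerrato and Locatelli showed that fitting the model is hard already for groups of two features, through an analysis of the KKT points of a family of non-convex subproblems. In this paper we derive their theorem, exactly as stated, from one algebraic identity. We also show that hardness can be obtained without minimizing anything: two groups with opposite products force a weight to be binary. This second reduction gives a stronger conclusion, since it shows that deciding whether the model fits the data exactly is NP-complete even when all data are $0$ or $1$. A short proof of membership in NP is included.
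\end{abstract}

\noindent\textbf{Keywords:} Least Squares, Sign Constraints, NP Completeness

\section{Introduction}
\label{sec:introduction}

A linear regression model is easier to read when related features push the prediction in the same direction. The Partitioned Least Squares (\PLS) model of Esposito, Cerrato and Locatelli~\cite{ecl19,ecl24} makes this a requirement: the analyst supplies the groups, and the fitting procedure chooses one sign for each of them. Ordinary least squares is solvable in polynomial time, but the choice of the signs makes the new problem NP-complete, even when every group has only two features.

The hardness result is Theorem~4 in~\cite{ecl24}, and the proof given there is the only one we know of. It associates a regression instance with each instance of \subsetsum, and shows that the optimal value equals an explicit threshold precisely when the answer is positive. To do so, it drops a coupling term and splits what is left into non-convex problems in two variables. For each of these it checks a constraint qualification, solves the KKT system by cases, and compares the KKT points with the one irregular point. The coupling term is then put back.

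In this paper we remove this analysis. On a group with weights $u,v$, the model imposes $uv\geq 0$. Anything that also forces $uv\leq 0$ leaves the discrete alternative ``$u=0$ or $v=0$''. In the instance of~\cite{ecl24} the objective function does so, because it contains a positive multiple of $uv$, hidden in $u^2+v^2=(u-v)^2+2uv$. Once this term is displayed, the theorem can be read off. A second group whose product is $-uv$ has the same effect, and then the objective function does not need to be studied at all.

Encoding a binary choice by a vanishing product is a classical idea. It underlies the hardness proofs of Sahni~\cite{sahni} for non-convex quadratic programming and of Chung~\cite{chung} for the linear complementarity problem. In those problems one is free to write a non-convex objective or a complementarity condition. Here the objective is convex and only the constraints $uv\geq0$, on disjoint pairs, are available. What we add is the way to obtain the vanishing product with these means.

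Reductions in which one asks for a perfect or nearly perfect fit are also well known in regression. They were used by Natarajan~\cite{natarajan} for sparse solutions of linear systems (starting, as we do, from an exact cover problem), by Lauer~\cite{lauer} for switching regression, and by Hsu, Shi and Sun~\cite{hsu} for regression with permuted labels. These works do not deal with sign constraints on groups. Such groups do appear in the cooperative Lasso~\cite{chiquet}, from which we borrow the term \emph{sign-coherent}, but there coherence is encouraged by a convex penalty and is not imposed.

Our contributions are:
\begin{itemize}
\item a proof of Theorem~4 of~\cite{ecl24}, with the same instance, the same threshold and the same range of the parameter, which uses no derivatives, multipliers or auxiliary optimization problems (Section~\ref{ssec:identity});
\item an independent reduction, whose correctness takes one line of algebra, giving hardness for binary data and threshold zero (Section~\ref{ssec:exact});
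\item a proof of membership in NP, which is left implicit in~\cite{ecl24} (Section~\ref{ssec:np}).
\end{itemize}
No result of~\cite{ecl19,ecl24} is used. We rely only on the NP-completeness of two problems in Karp's list~\cite{karp} and on the size bound for solutions of rational linear systems.

\section{Model description}
\label{sec:model}

The data are an $N\times M$ matrix $\mat{X}$, a vector $\vec{y}$ of length $N$, and a partition of $\{1,\ldots,M\}$ into nonempty groups $P_1,\ldots,P_K$. As in~\cite{ecl24}, $k[m]$ denotes the index of the group containing $m$. The loss of a weight vector $\vec{w}\in\mathbb{R}^M$ is $L(\vec{w})=\|\mat{X}\vec{w}-\vec{y}\|_2^2$.

\begin{definition}[\cite{ecl24}]
The \PLS problem is to minimize $L(\vec{w})$, where $w_m=\alpha_m\beta_{k[m]}$, over all $\vec{\beta}\in\mathbb{R}^K$ and all nonnegative $\vec{\alpha}\in\mathbb{R}^M$ with $\sum_{m\in P_k}\alpha_m=1$ for every $k$. The \PLS-b problem is to minimize $L(\vec{w})$, where $w_m=\alpha_m b_{k[m]}$, over all $\vec{b}\in\{-1,1\}^K$ and all nonnegative $\vec{\alpha}\in\mathbb{R}^M$.
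\end{definition}

We call $\vec{w}$ \emph{sign-coherent} if $w_iw_j\geq0$ whenever $i$ and $j$ lie in the same group. As observed in~\cite{ecl24}, both problems are parametrizations of
\begin{equation}
\label{eq:coherent}
\text{minimize}_{\vec{w}}\ L(\vec{w})\qquad\text{s.t.}\quad \vec{w}\ \text{is sign-coherent}.
\end{equation}
Indeed, both produce only sign-coherent vectors. Conversely, a sign-coherent $\vec{w}$ arises in the first from $\beta_k=\sum_{m\in P_k}w_m$ and $\alpha_m=w_m/\beta_{k[m]}$ (if $\beta_k=0$, then $\vec{w}$ vanishes on $P_k$ and we take $\alpha_m=1/|P_k|$ there). It arises in the second from $\alpha_m=|w_m|$, with $b_k$ a sign shared by the weights in $P_k$. Hence we only need to consider (\ref{eq:coherent}).

\begin{definition}
In the \emph{decision version} of the problem, we are given the partition and rational $\mat{X}$, $\vec{y}$ and $\tau$, and we ask whether some sign-coherent $\vec{w}$ satisfies $L(\vec{w})\leq\tau$.
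\end{definition}

\section{Complexity}
\label{sec:complexity}

The three parts of this section are independent of each other. Either of the first two proves NP-hardness for groups of size two, and the third proves membership in NP.

\subsection{The subset sum instance}
\label{ssec:identity}

Given positive integers $s_1,\ldots,s_K$, the problem called \subsetsum in~\cite{ecl24} asks whether they can be split into two parts of equal sum, that is, whether
\begin{equation}
\label{eq:subsetsum}
\sum_{k=1}^K\varepsilon_ks_k=0\qquad\text{for some }\vec{\varepsilon}\in\{-1,1\}^K.
\end{equation}
This problem, also known as \textsc{partition}, is NP-complete~\cite{karp}. For a parameter $\rho>0$, the instance of (\ref{eq:coherent}) built in~\cite{ecl24} has $K$ groups, whose weights we denote by $(u_k,v_k)$:
\begin{equation}
\label{eq:instance}
\begin{aligned}
\text{minimize}_{\vec{u},\vec{v}}\quad & F(\vec{u},\vec{v})=\sum_{k=1}^K\Big[(u_k-v_k-s_k)^2+\rho u_k^2+\rho v_k^2\Big]+\Big[\sum_{k=1}^K(u_k+v_k)\Big]^2\\
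\text{s.t.}\quad & u_kv_k\geq0\qquad\forall k\in\{1,\ldots,K\}.
\end{aligned}
\end{equation}
Each of the $3K+1$ squares is one row of the data. For $\rho=1$ the data are integers and can be written down in polynomial time, so the next theorem implies NP-hardness.

\begin{theorem}[Theorem~4 in~\cite{ecl24}]
\label{thm:main}
For every $\rho>0$, the optimal value of (\ref{eq:instance}) is at least
\[
T=\frac{\rho\sum_{k=1}^Ks_k^2}{1+\rho},
\]
with equality if and only if (\ref{eq:subsetsum}) holds.
\end{theorem}

\begin{proof}
The minimum is attained, since the feasible set is closed and nonempty and $F\geq\rho(\|\vec{u}\|_2^2+\|\vec{v}\|_2^2)$. Let $t_k=s_k/(1+\rho)$. Substituting $u_k^2+v_k^2=(u_k-v_k)^2+2u_kv_k$ and completing the square in $u_k-v_k$, we get
\begin{equation}
\label{eq:identity}
F-T=(1+\rho)\sum_{k=1}^K(u_k-v_k-t_k)^2+2\rho\sum_{k=1}^Ku_kv_k+\Big[\sum_{k=1}^K(u_k+v_k)\Big]^2.
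\end{equation}
At a feasible point every term on the right is nonnegative, so $F\geq T$. The first two sums vanish exactly when each $(u_k,v_k)$ is $(t_k,0)$ or $(0,-t_k)$. Recording this choice as $\varepsilon_k=1$ or $\varepsilon_k=-1$, the last term becomes $(\sum_k\varepsilon_ks_k)^2/(1+\rho)^2$. Thus $F=T$ at some feasible point if and only if (\ref{eq:subsetsum}) holds.
\end{proof}

\subsection{A reduction without minimization}
\label{ssec:exact}

If we are free to choose the instance, even identity (\ref{eq:identity}) can be avoided. Given $\mat{A}\in\{0,1\}^{r\times n}$, the NP-complete problem \exactcover~\cite{karp} asks whether $\mat{A}\vec{z}=\vec{1}$ for some $\vec{z}\in\{0,1\}^n$. We take $4n$ weights $\vec{w}=(\vec{z},\vec{a},\vec{c},\vec{d})$, arranged in the $2n$ groups $(z_j,a_j)$ and $(c_j,d_j)$, and the data
\begin{equation}
\label{eq:exact}
\mat{X}=\begin{pmatrix}
\mat{I}&\mat{I}&\mat{O}&\mat{O}\\
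\mat{I}&\mat{O}&\mat{I}&\mat{O}\\
\mat{I}&\mat{O}&\mat{O}&\mat{I}\\
\mat{A}&\mat{O}&\mat{O}&\mat{O}
\end{pmatrix},
\qquad
\vec{y}=\begin{pmatrix}\vec{1}\\\vec{1}\\\vec{0}\\\vec{1}\end{pmatrix},
\end{equation}
where $\mat{I}$ is the $n\times n$ identity and $\mat{O}$ denotes a block of zeros.

\begin{theorem}
\label{thm:exact}
Instance (\ref{eq:exact}) has a sign-coherent vector of loss zero if and only if the \exactcover instance has a solution. Hence the decision version is NP-hard even when $\tau=0$, all groups have size two, and all entries of $\mat{X}$ and $\vec{y}$ are $0$ or $1$.
\end{theorem}

\begin{proof}
The equation $\mat{X}\vec{w}=\vec{y}$ says that $\vec{a}=\vec{c}=\vec{1}-\vec{z}$, $\vec{d}=-\vec{z}$ and $\mat{A}\vec{z}=\vec{1}$. The products within the groups are then
\[
z_ja_j=z_j(1-z_j),\qquad c_jd_j=-z_j(1-z_j),
\]
and they are both nonnegative if and only if $z_j\in\{0,1\}$.
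\end{proof}

\begin{remark}
As the data are binary, the problem is NP-hard in the strong sense. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can guarantee a feasible solution whose loss is within a finite factor of the optimum, even a factor depending on the instance. Such an algorithm would return a vector of loss zero whenever one exists.
\end{remark}

\begin{remark}
Like (\ref{eq:instance}), instance (\ref{eq:exact}) has no intercept. If the model includes a free intercept, we add one example whose features and label are all zero. An exact fit must then have intercept zero, and the proof applies unchanged.
\end{remark}

\subsection{Membership in NP}
\label{ssec:np}

Since the weights are real numbers, we have to exhibit a certificate with polynomially many bits. One could guess the signs and invoke the result of Vavasis~\cite{vavasis} that quadratic programming is in NP. We give instead a direct argument, based on the interpolation step of the non-negative least squares algorithm of Lawson and Hanson~\cite{lawson}. We use the fact that a solvable system of rational linear equations has a rational solution of bit size polynomial in that of the system~\cite[Chapter~3]{schrijver}.

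\begin{theorem}
\label{thm:np}
The decision version belongs to NP. It is therefore NP-complete, also under the restrictions of Theorem~\ref{thm:exact}.
\end{theorem}

\begin{proof}
Given a positive instance, choose a sign-coherent $\vec{w}$ with $L(\vec{w})\leq\tau$ whose support $S$ is as small as possible. Let $\vec{w}'$ minimize $L$ over all vectors vanishing outside $S$, with no sign constraints. These minimizers are the solutions of the normal equations for the columns in $S$, so we may take $\vec{w}'$ rational and of polynomial size. By convexity, $L\leq\tau$ on the segment from $\vec{w}$ to $\vec{w}'$. No coordinate in $S$ vanishes on this segment, since the first point where that happened would be sign-coherent and have smaller support. So $\vec{w}'$ has the same signs as $\vec{w}$. It is thus sign-coherent with $L(\vec{w}')\leq\tau$, and both properties can be checked in polynomial time.
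\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We showed that the hardness theorem of Esposito, Cerrato and Locatelli follows from identity (\ref{eq:identity}), which writes the excess of their objective over the threshold as a positive combination of squares and of the constraint functions themselves. We also showed that two groups with opposite products encode a binary variable directly, which yields strong NP-completeness and excludes multiplicative approximation unless $\mathrm{P}=\mathrm{NP}$.

The two reductions cover different kinds of data. The data matrix of (\ref{eq:instance}) has full column rank, so hardness does not depend on collinear features. For such matrices an exact fit is easy to decide, because there is at most one candidate. Our argument against approximation therefore does not apply to them, and we have not addressed how well the optimum can be approximated in that case.

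\end{document}
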